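# Fresh Synthetic Responses for Logistic Models: An $n^{2/3}$ Threshold under a Lattice Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is often judged by simulating responses at the observed covariates and comparing them with the real ones. When can simulated responses have the joint law of the real ones without being copies of them? We study logistic regression with $n$ observations, $d$ covariates, bounded linear predictors and balanced leverages. If $d=o(n^{2/3})$, a polynomial-time algorithm produces responses whose law approaches the true law in total variation and which agree with an independent replication in all but $o(n)$ places. After a slight perturbation of the data, it also calibrates every two-sample statistic asymptotically.

Under the short integer solution assumption, the exponent $2/3$ cannot be raised. On certain stratified designs with $d=n^{a+o(1)}$ and rational $a\in(2/3,1)$, every polynomial-time generator with vanishing total variation error returns almost all labels unchanged at some parameter value. Exponential-time generators need not do so. For every other smooth link, two-way layouts with $\sqrt n\ll d\ll n/\log n$ force such copying regardless of running time.

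## 1 Introduction

A statistical model is a recipe for producing data, so a natural check is to run the recipe and inspect the result. Jiang (2020) made this into a general goodness-of-fit procedure: keep the covariates $X$, simulate responses $Y^*$ from the fitted model, and compare $(X,Y^*)$ with $(X,Y)$ by a two-sample statistic. For generalized linear models the procedure rests on Lemma 2 of that paper, by which a simulated pair and a real pair have the same limiting law when the model is correct. A test, however, sees all $n$ pairs at once. Can the *whole* simulated sample have the law of the real one?

A small example shows the difficulty. Let $Y_1,\dots,Y_n$ be independent Bernoulli variables with a common mean, and simulate from the fitted mean. The total of the simulated labels has about twice the correct variance, so the two joint laws stay apart. A random permutation of $Y$ solves the problem, because it has the correct law and changes many labels. Now add one generic continuous covariate to a logistic model. The sufficient statistic determines $Y$, and the analogue of permuting is to return $Y$ itself. The law is correct, but there is nothing left to compare.

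We therefore want a generator that is both *faithful*, meaning that its output has the right law, and *fresh*, meaning that its output is close to an independent replication. For logistic models with bounded predictors and balanced leverages, we construct one in polynomial time whenever $d=o(n^{2/3})$. Under a standard lattice assumption, no larger exponent is possible over this class of designs. Under the same assumption, fresh copies that are *exchangeable* with the data are already out of reach beyond the exponent $1/2$. For other smooth links, faithful and fresh generation beyond $\sqrt n$ fails on two-way layouts without any computational assumption.

Checking models by simulation goes back at least to Tsay (1992) and Gelman et al. (1996). Awan and Cai (2020) showed that sampling from a fitted model is not faithful. They proposed a one-step correction in fixed dimension, for samples that vary smoothly with the parameter, a condition that excludes binary responses.

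Conditioning on a sufficient statistic gives exactly exchangeable copies (Diaconis and Sturmfels, 1998). Barber and Janson (2022) avoided the degeneracy in our example by conditioning on a noisy statistic. Their method was extended by Zhu and Barber (2023), Xie and Huang (2025) and Bhaduri et al. (2025). All of these methods aim at exchangeability with the observed vector, so our barrier at exponent $1/2$ applies to their polynomial-time implementations. We pass it by first altering a few observed labels.

That step adapts an idea of Axelrod et al. (2020), who enlarge a Gaussian sample by adding points and then shifting the old points to cancel the resulting correlation; see also Axelrod et al. (2024). The remaining steps combine the noisy sufficient statistic of Barber and Janson (2022), a Gaussian-preserving walk in the spirit of Liu et al. (2022), and the parallel scheme of Besag and Clifford (1989).

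Dwork et al. (2009) and Ullman and Vadhan (2011) used digital signatures to prove that private synthetic data can be hard to produce. Vafa and Vaikuntanathan (2025) derived hardness of random vector balancing from lattice problems. In our setting the model is easy both to fit and to simulate. To our knowledge, neither an efficient faithful and fresh generator in the range $d=o(n^{2/3})$ nor a matching barrier was known.

Section 2 states the results and the algorithm. Section 3 gives examples, and Section 4 discusses limitations. The longer proofs are in the Appendix.

## 2 Model Assessment with Synthetic Responses

We first state the threshold for the logistic model and contrast it with other links. We then turn to two-sample comparison and to the algorithm.

### 2.1 Logistic Model

Let $X$ be a fixed $n\times d$ design of rank $d$. Let the columns of $U$ be an orthonormal basis of its column space $\operatorname{col}(X)$, and let $u_i\in\mathbb R^d$ be the rows of $U$. Put $F(t)=1/(1+e^{-t})$. For $\eta\in\mathbb R^n$, let $P_\eta$ be the law of independent Bernoulli labels with means $p_i=F(\eta_i)$ and variances $v_i=p_i(1-p_i)$. The working model is
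$$Y\sim P_\eta,\qquad \eta=X\beta .$$

**Assumption A.** For a known constant $M>0$, $\eta$ lies in $\mathcal H=\{\eta\in\operatorname{col}(X):\|\eta\|_\infty\le M\}$.

**Assumption B.** For a constant $L$, the leverages satisfy $0<\|u_i\|^2\le Ld/n$.

Limits are taken as $n\to\infty$, and $c,C$ denote positive constants that do not depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $|y-y'|$ for the Hamming distance between label vectors.

A *generator* is a randomized map from $(X,Y)$ to $Y^*\in\{0,1\}^n$. Its errors in law and in exchangeability are
$$\delta=\sup_{\eta\in\mathcal H}\mathrm{TV}\{\mathcal L_\eta(Y^*),P_\eta\},\qquad
\delta_{\rm ex}=\sup_{\eta\in\mathcal H}\mathrm{TV}\{\mathcal L_\eta(Y,Y^*),\mathcal L_\eta(Y^*,Y)\}.$$
It is *faithful* if $\delta\to0$. It is *fresh* if, for each $\eta$, the pair $(Y,Y^*)$ can be coupled with a vector $\hat Y\sim P_\eta$ independent of $Y$ so that $\sup_{\eta\in\mathcal H}E|Y^*-\hat Y|=o(n)$.

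**Problem A: Synthetic Responses.** *For which $d$ is there a generator that is faithful, fresh and runs in polynomial time?*

**Theorem 1.** *Under Assumptions A and B, if $d=o(n^{2/3})$, then Algorithm 1 in Section 2.4 is a faithful and fresh polynomial-time generator.*

**Remark 1.** *Faithfulness means that any analysis has asymptotically the same distribution on $Y^*$ as on $Y$. Freshness implies that a positive fraction of the labels change, since $E|Y-\hat Y|=2\sum_iv_i$.*

The converse starts from a constraint that holds for all generators.

**Lemma 2.** *Under Assumption B, draw $g\sim N(0,I_d)$ and $Y\sim P_{Ug}$, and apply any generator. Put $z=U^\top(Y^*-Y)$ and $\omega=2n\exp\{-M^2n/(2Ld)\}$. For $t\ge1$,*
$$P(\|z\|^2>t\sqrt d)\le\delta+\omega+600/t,\qquad P(\|z\|^2>t)\le\delta_{\rm ex}+\omega+10/t .$$

*Proof.* A Gaussian tail bound gives $P(Ug\notin\mathcal H)\le\omega$. The generator does not see $g$. Hence, given $(Y,Y^*)$, the density of $g$ is proportional to $e^{-V_Y}$, where $V_y(g)=\|g\|^2/2-\log P_{Ug}(y)$. Here
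$$\nabla V_y=g-U^\top(y-p),\qquad \nabla^2V_y=I+U^\top\operatorname{diag}(v)U\preceq\tfrac54I .$$
Integration by parts gives
$$E\{(z^\top\nabla V_Y)^2\mid Y,Y^*\}\le\tfrac54\|z\|^2. \tag{1}$$
Define $S(g,y)=\|\nabla V_y\|^2-\operatorname{tr}\nabla^2V_y$. The Hessian does not depend on $y$, so
$$S(g,Y^*)-S(g,Y)=\|z\|^2-2z^\top\nabla V_Y. \tag{2}$$
With $R=U^\top(Y-p)$,
$$S(g,Y)=(\|g\|^2-d)-2g^\top R+\{\|R\|^2-E(\|R\|^2\mid g)\}.$$
The three terms have second moments at most $2d$, $d$ and $\|UU^\top\|_F^2=d$. Thus $ES(g,Y)^2\le16d$.

Suppose $\|z\|^2>t\sqrt d$. By (2), either $2z^\top\nabla V_Y>\|z\|^2/2$, or one of $|S(g,Y)|$ and $|S(g,Y^*)|$ exceeds $t\sqrt d/4$. By (1), Chebyshev's inequality and the definition of $\delta$, these cases contribute probabilities at most $20/t$, $256/t^2$ and $256/t^2+\delta+\omega$. This proves the first bound.

By (1) and (2), the event $\{\|z\|^2>t,\ S(g,Y^*)\le S(g,Y)\}$ has probability at most $5/t$. Interchanging $Y$ and $Y^*$ changes this probability by at most $\delta_{\rm ex}+\omega$. Adding the two probabilities proves the second bound. ∎

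The integration by parts here is related to the score attack of Cai et al. (2023). The lemma shows that a faithful and fresh generator must change many labels while nearly preserving the sufficient statistic. We show that this is hard under the short integer solution (SIS) assumption.

**Assumption C.** Fix a rational $s>1$, and let $m=\lceil k^s\rceil$ and $q=2^{\lceil3\log_2m\rceil}$. For uniform $A\in\mathbb Z_q^{k\times m}$, every probabilistic polynomial-time algorithm finds a nonzero $x\in\{-1,0,1\}^m$ with $Ax\equiv0\pmod q$ with probability $k^{-\omega(1)}$. We assume this for every such $s$.

Assumption C holds if approximating the shortest independent vectors problem within polynomial factors is hard in the worst case (Ajtai, 1996; Micciancio and Regev, 2007).

**Theorem 3.** *Suppose Assumption C holds. Fix a rational $a\in(1/2,1)$, a number $\kappa>0$ and a polynomial-time generator. There is a sequence of designs with entries in $\{0,\pm1\}$, with $d=n^{a+o(1)}$, and satisfying Assumption B with $L=2$, such that*
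$$\inf_{\eta\in\mathcal H}P_\eta\big(|Y^*-Y|>n^{2-3a/2+\kappa}\big)\le\delta+o(1),$$
$$\inf_{\eta\in\mathcal H}P_\eta\big(|Y^*-Y|>n^{2-2a+\kappa}\big)\le\delta_{\rm ex}+o(1).$$
*In particular, for small $\kappa$, the generator cannot be faithful and fresh on these designs if $a>2/3$. It cannot be fresh with $\delta_{\rm ex}\to0$ if $a>1/2$.*

The designs consist of many strata, each with its own intercept and its own coefficients for a few random binary covariates.

**Remark 2.** *The obstruction is purely computational. On these designs, draw $Y^*$ uniformly from $\{y:X^\top y=X^\top Y\}$. Then $\delta=\delta_{\rm ex}=0$. The mean Kullback–Leibler divergence of this conditional law from $P_\eta$ is the entropy of $X^\top Y$, at most $d\log(2n+1)=o(n)$. Any law $\nu$ can be coupled with a product law $P$ at expected Hamming distance at most $\{n\,\mathrm{KL}(\nu\|P)/2\}^{1/2}$ (Marton, 1986). So this generator is fresh.*

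### 2.2 Other Links

Now let $Y\sim P_{\psi(\eta)}$ with $\eta\in\mathcal H$, where $\psi$ acts coordinatewise. Probit regression corresponds to $\psi=F^{-1}\circ\Phi$. Faithfulness is defined as before, relative to this model.

Consider $K$ separate $r\times r$ tables with one label per cell. The linear predictor of a cell is its row effect plus its column effect. Then $n=Kr^2$, $d=K(2r-1)$, and Assumption B holds with $L=1$.

**Theorem 4.** *Let $\psi$ be three times continuously differentiable and not affine on $[-M,M]$. On the above design, suppose $d/\sqrt n\to\infty$ and $d\log n=o(n)$. Then every faithful generator, whatever its running time, satisfies $\inf_{\eta\in\mathcal H}E_\eta|Y^*-Y|=o(n)$.*

Thus, up to affine changes, the logit is the only smooth link for which Theorem 1 can hold.

### 2.3 Two-sample Distribution Comparison

For fixed $B$, Algorithm 1 returns synthetic vectors $Y^1,\dots,Y^B$ and a slightly perturbed version $Y^0$ of the data. Let $T(y,y')$ be any two-sample statistic, such as the maximum adjusted chi-squared statistic of Jiang (2020). Put
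$$T_b=\frac1B\sum_{b'\ne b}T(Y^b,Y^{b'}),\qquad b=0,\dots,B .$$
Reject the model if $T_0$ is among the $j_0$ largest of these numbers, breaking ties at random. Write $\alpha=j_0/(B+1)$.

For $h\in\mathbb R^n$, write $h=h^\parallel+h^\perp$, where $h^\parallel\in\operatorname{col}(X)$ and $\sum_iv_ih_i^\perp u_i=0$.

**Theorem 5.** *Suppose Assumptions A and B hold and $d=o(n^{2/3})$.*

*(1) Under the model, $|Y^0-Y|=o_P(n^{2/3})$, and the rejection probability tends to $\alpha$ uniformly in $\eta\in\mathcal H$ and in $T$.*

*(2) Suppose also that $d\log n=o(n^{2/3})$. Let $h$ be deterministic with $\|h\|=O(1)$, $n\|h^\perp\|_4^4=O(1)$ and $\sum_iv_i(h_i^\perp)^2\to\tau^2$, where $\tau>0$. Take $T(y,y')=h^\top(y-y')$. Under $P_{\eta+h}$, the power tends to the probability that $Z_0+\tau$ is among the $j_0$ largest of $Z_0+\tau,Z_1,\dots,Z_B$, where the $Z_b$ are independent standard normals.*

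**Remark 3.** *As $B\to\infty$ with $\alpha$ fixed, this limit tends to $\Phi(\tau-\Phi^{-1}(1-\alpha))$. That is the limiting power of the Neyman–Pearson test of $P_{\eta+h^\parallel}$ against $P_{\eta+h}$. The generator itself does not depend on $h$.*

### 2.4 The Algorithm

The algorithm resamples labels one at a time while preserving $U^\top y+\sigma w$, where $w\in\mathbb R^d$ is an auxiliary Gaussian vector. Labels move freely if $\sigma^2\gg d/n$. To keep the right law, however, $w$ must be independent of the labels and have a mean that depends on the unknown parameter. Such a vector amounts to extra data, and we show that it can be imitated if $\sigma^2\ll d^{-1/2}$. The two requirements are compatible exactly when $d=o(n^{2/3})$. We set
$$\sigma=n^{-1/6},\qquad \epsilon=\max(\sqrt d\,n^{-1/3},\sigma),\qquad \lambda_i=\|u_i\|/\sigma .$$

Fix $c_0\in(0,1)$ with $(1+4c_0)e^{c_0}F(M+1)\le1$. Let $\varphi$ be the standard normal density. For $0<\lambda\le c_0$ define
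$$G(x)=-\lambda\sum_{j\ge0}\varphi'\big(|x|+(j+\tfrac12)\lambda\big)\,1\{\lambda|x|\le c_0\},\qquad R_\pm(t)=\frac{G(t\pm\lambda/2)}{\varphi(t)} .$$

Given an estimate $\tilde p_i$, an *update* of coordinate $i$ acts on $(y,w)$ as follows. Take $\lambda=\lambda_i$ and $t=u_i^\top w/\|u_i\|$, and put
$$\pi=\begin{cases}\tilde p_iR_-(t),&y_i=0,\\ 1-(1-\tilde p_i)R_+(t),&y_i=1.\end{cases}$$
Draw $\zeta_i$ uniformly from $(0,1)$. Replace $y_i$ by $y_i'=1\{\zeta_i\le\pi\}$ and $w$ by $w-(y_i'-y_i)u_i/\sigma$. A *sweep* updates every coordinate outside a pilot set $J$ once, in uniformly random order.

Let $\bar F$ equal $F$ on $[-M-1,M+1]$ and continue along its tangents outside.

**Algorithm 1: Synthetic Responses for Logistic Models**

**Input:** $X$, $Y$ and $B\ge1$. **Output:** $Y^0,Y^1,\dots,Y^B$, with $Y^*=Y^1$.

1. *Pilot.* Put each index in $J$ independently with probability $\epsilon$. Solve $\sum_{i\in J}u_i\{Y_i-\bar F(\tilde\eta_i)\}=0$ for $\tilde\eta\in\operatorname{col}(X)$. Set $\tilde p_i=F(\tilde\eta_i)$ and $\tilde v_i=\tilde p_i(1-\tilde p_i)$. Labels in $J$ are never altered.
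2. *Amplify.* Set $\ell_i=(\sum_{l\notin J}\tilde v_lu_lu_l^\top)^{-1}u_i$. Draw $W\sim N\big(\sigma\sum_{i\notin J}\ell_i(Y_i-\tilde p_i),\,I_d\big)$.
3. *Decouple.* For $i\notin J$ put $\hat\rho_i=\sigma\ell_i^\top W$. If $\hat\rho_i>0$, change a label 1 to 0 with probability $\min(\hat\rho_i,1)(1-\tilde p_i)$. If $\hat\rho_i<0$, change a label 0 to 1 with probability $\min(-\hat\rho_i,1)\tilde p_i$. Do this independently over $i$, and call the result $Y^0$.
4. *Refresh.* Run one sweep from $(Y^0,W)$ to obtain $(Y^\circ,W^\circ)$. From there run $B$ independent sweeps to obtain $Y^1,\dots,Y^B$.

Let $\Gamma=\epsilon^{-1}\sum_{i\in J}u_iu_i^\top$. The algorithm aborts and returns copies of $Y$ if $\epsilon>1/3$, $\max_i\lambda_i>c_0$, $\|\Gamma-I\|>1/2$ or $\|\tilde\eta\|_\infty>M+1$.

Step 1 minimizes a smooth, strongly convex function with bounded condition number. The other steps use linear algebra and at most $(B+1)n$ updates. Working to accuracy $n^{-C}$ changes the output law by $o(1)$. At that accuracy the series for $G$ needs polynomially many terms, since by Lemma A.1 we may round $R_\pm$ to 1 for extremely small $\lambda$. The running time is therefore polynomial.

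## 3 Examples

The following examples are consequences of the results above.

**Example 1: Bootstrap and posterior predictive sampling.** Suppose a generator chooses probabilities in $[c,1-c]$ from the data, possibly at random, and then draws the labels independently. Condition on the data and these probabilities, and let $\bar z$ be the mean of $z=U^\top(Y^*-Y)$. Then $\|z\|^2$ has mean at least $\|\bar z\|^2+cd/2$ and standard deviation at most $\|\bar z\|+\sqrt d$. If Assumption B holds, $d\to\infty$ and $d\log n=o(n)$, Lemma 2 gives $\delta\to1$. Improving the estimator cannot repair such a generator.

**Example 2: Item response tables.** In Section 2.2 take $K\approx n^{0.2}$ and $r\approx n^{0.4}$, so that $d\approx2n^{0.6}$. With the logit link, Algorithm 1 is faithful and fresh. With the probit link, no generator is both.

**Example 3: Stratified studies.** Assume C and consider the designs of Theorem 3. At $a=0.6$, Algorithm 1 is faithful and fresh, but no polynomial-time generator gives fresh copies that are asymptotically exchangeable with $Y$. At $a=0.8$, every faithful polynomial-time generator has a parameter value at which it changes at most $n^{0.8+\kappa}$ labels with probability tending to one.

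## 4 Discussion

We have asked when a simulated sample can stand in for the real one as a whole. For logistic models under Assumptions A–C, the critical exponent for polynomial-time generation is $2/3$. Beyond it, limited computation alone can force a faithful generator to repeat its input.

The results have limits. The hardness theorem concerns stratified designs and leaves the window $d=n^{2/3+o(1)}$ open. For dense random designs, Lemma 2 still yields a vector balancing problem, but we do not prove that problem hard. The lower bounds restrict generators of the full response vector, and do not rule out goodness-of-fit tests of other kinds. Unbounded predictors, other response families and finite-sample performance are not treated here.

## Appendix

### A.1 Properties of the Update

The function $G$ is chosen to make the update reversible with an almost exactly linear drift.

**Lemma A.1.** *Let $0<\lambda\le c_0$ and $\|\tilde\eta\|_\infty\le M+1$.*

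*(i) We have $\pi\in[0,1]$ and $|R_\pm(t)-1|\le C\lambda(1+|t|)$.*

*(ii) Put $e(t)=R_-(t)-R_+(t)-\lambda t$. If $t$ is normal with variance 1 and mean in $[-1,1]$, then $Ee(t)^2\le C\lambda^2\exp(-c/\lambda^2)$.*

*(iii) For every $\gamma\in\mathbb R^d$, updates and sweeps are reversible for $P_{\tilde\eta+U\gamma}\otimes N(\sigma\gamma,I)$, with labels restricted to $J^c$.*

*Proof.* (i) The series in $G$ is a Riemann sum for $\varphi(x)=-\int_{|x|}^\infty\varphi'$. Its error is at most
$$\lambda\int_{|x|}^\infty|\varphi''|\le\lambda(|x|+3)\varphi(x).$$
For $x=t\pm\lambda/2$ we have $\varphi(x)/\varphi(t)=\exp(\mp\lambda x/2+\lambda^2/8)$. When $\lambda|x|\le c_0$, this gives $0\le R_\pm\le(1+4c_0)e^{c_0}$ and the stated bound. Otherwise $R_\pm=0$ and $\lambda(1+|t|)>c_0$.

(ii) For $\lambda/2\le|t|\le c_0/\lambda-\lambda/2$, the two series telescope and $e(t)=0$. For $|t|<\lambda/2$,
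$$e(t)\varphi(t)=\lambda\sum_{j\in\mathbb Z}\varphi'(t+j\lambda).$$
By Poisson summation, this is at most $\sum_{l\ne0}(2\pi|l|/\lambda)\exp(-2\pi^2l^2/\lambda^2)$ in absolute value. For the remaining $t$, we have $|t|\ge c_0/(2\lambda)$ and $|e(t)|\le C\lambda(1+|t|)$, so a Gaussian tail bound applies.

(iii) First let $\gamma=0$. The update moves only between $(y_i,t)=(0,t)$ and $(1,t-\lambda)$. The probability flow in either direction is $\tilde v_iG(t-\lambda/2)$, so detailed balance holds. The update conserves $s=\sum_{i\notin J}u_iy_i+\sigma w$. It is therefore also reversible for the law reweighted by $\exp(\gamma^\top s)$, which is the stated law. A sweep is reversible because the reverse of a uniform order is uniform. ∎

**Lemma A.2.** *Let $W$ be Gaussian with identity covariance, and let $t_i=u_i^\top W/\|u_i\|$. For square-integrable $f_i$,*
$$\operatorname{Var}\sum_if_i(t_i)\le\sum_i\operatorname{Var}f_i(t_i)/\|u_i\|^2 .$$

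*Proof.* Expand $f_i$ in normalized Hermite polynomials of $t_i-Et_i$, with coefficients $c_{ik}$. The left side is $\sum_{k\ge1}\|\sum_ic_{ik}(u_i/\|u_i\|)^{\otimes k}\|^2$. Since $\|U\|=1$, we have $\|\sum_iu_i\otimes a_i\|^2\le\sum_i\|a_i\|^2$ for any tensors $a_i$. Apply this for each $k$. ∎

### A.2 Proofs

We use two standard matrix bounds.

- **(M1)** If independent positive semidefinite $d\times d$ matrices have norms at most $R$ and means summing to $I$, their sum is within $1/2$ of $I$ with probability at least $1-2de^{-c/R}$ (Tropp, 2012).
- **(M2)** An $r\times r$ matrix with independent centered entries bounded by 1 has norm at most $C\sqrt r$ with probability at least $1-2e^{-r}$ (Vershynin, 2018, Theorem 4.4.5).

Until the end of the proof of Theorem 5, we assume the conditions of Theorem 1. We argue along an arbitrary sequence $\eta\in\mathcal H$, which gives uniformity. The tuning parameters satisfy
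$$\epsilon\to0,\qquad \epsilon\ge\sigma,\qquad n=\sigma^{-6},\qquad \sigma^4d\le\epsilon^2,\qquad \|u_i\|\le C\epsilon\sigma,\qquad\lambda_i\le C\epsilon .$$
Write $\Delta=\eta-\tilde\eta=U\gamma$.

**Lemma A.3.** *The algorithm aborts with probability $o(1)$, and*
$$\|\Delta\|_4^2=O_P(\epsilon/\sigma),\qquad\|\gamma\|^2=O_P(\epsilon/\sigma^4),\qquad\max_i|\Delta_i|/\lambda_i=o_P(1).$$

*Proof.* By (M1), $\|\Gamma-I\|\le1/2$ with probability tending to one. Condition on such a $J$, and put
$$Z=\epsilon^{-1}\sum_{i\in J}u_i(Y_i-p_i),\qquad\Omega=\epsilon^{-1}\sum_{i\in J}v_iu_iu_i^\top\succeq cI .$$
By Hoeffding's inequality, $u_i^\top\Omega^{-1}Z$ is sub-Gaussian with variance proxy $C\|u_i\|^2/\epsilon$. Hence $x_0=\|U\Omega^{-1}Z\|_4$ satisfies $Ex_0^4\le Cn\epsilon^2\sigma^4=C\epsilon^2/\sigma^2$.

For $s\in[0,1]$, let $\gamma(s)$ solve
$$\epsilon^{-1}\sum_{i\in J}u_i\{\bar F(\eta_i-u_i^\top\gamma(s))-p_i\}=sZ .$$
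Since $\bar F'\ge c$, the solution exists, is unique and is continuous in $s$. Also $\gamma(0)=0$ and $\gamma(1)=\gamma$. Put $x(s)=\|U\gamma(s)\|_4$. Since $\bar F'$ is Lipschitz, Taylor expansion gives
$$\|\gamma(s)+s\Omega^{-1}Z\|\le C\epsilon^{-1/2}x(s)^2. \tag{A.1}$$
For any $w$, $\|Uw\|_4^2\le\|Uw\|_\infty\|Uw\|\le C\epsilon\sigma\|w\|^2$. Therefore $x(s)\le x_0+C\sqrt\sigma\,x(s)^2$. As $\sqrt\sigma x_0=O_P(\sqrt\epsilon)$, continuity gives $x(1)\le2x_0$ with probability tending to one. This is the first bound.

The second follows from $\|\gamma\|^2\le\sqrt n\|\Delta\|_4^2$. Finally, (A.1) and the sub-Gaussian bound give
$$\max_i\sigma|\Delta_i|/\|u_i\|=O_P\big(\sigma\sqrt{\log n/\epsilon}+\sqrt\epsilon\big)=o_P(1).$$
In particular $\|\Delta\|_\infty=o_P(\epsilon)$, so aborting has probability $o(1)$. ∎

Put $\mu=\sigma\gamma$ and $\mathbb Q=P_\eta\otimes N(\mu,I)$, with labels restricted to $J^c$. The next lemma shows that Steps 2 and 3 approximately produce this invariant law without knowing $\eta$.

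**Lemma A.4.** *Given $(J,Y_J)$, the law of $(Y^0_{J^c},W)$ is within $O_P(\sqrt\epsilon)$ of $\mathbb Q$ in total variation. Moreover, $|Y^0-Y|=o_P(n^{2/3})$, and $h^\top(Y^0-Y)=o_P(1)$ for deterministic $h$ with $\|h\|=O(1)$.*

*Proof.* Condition on a pilot for which the algorithm does not abort. All sums are over $J^c$. Since $\sum u_iu_i^\top=I-\epsilon\Gamma\succeq I/2$, we have $\|\ell_i\|\le C\|u_i\|$ and $\sum\ell_i\ell_i^\top\preceq CI$.

*Centering.* Put $D(y)=\sum\ell_i(y_i-p_i)$. Since $p_i-\tilde p_i=\tilde v_i\Delta_i+O(\Delta_i^2)$,
$$\Big\|\sigma\sum\ell_i(p_i-\tilde p_i)-\mu\Big\|\le C\sigma\|\Delta\|_4^2=O_P(\epsilon).$$
Write $g=W-\mu$, and let $\varphi_d$ be the standard normal density on $\mathbb R^d$. The law of $(Y_{J^c},g)$ is thus within $O_P(\epsilon)$ of
$$\nu_1(y,g)=P_\eta(y)\varphi_d(g)\exp\{\sigma g^\top D(y)-\sigma^2\|D(y)\|^2/2\}.$$

*Reversing the conditioning.* Let $\Lambda(g)=\log E_\eta\exp\{\sigma g^\top D(Y)\}$ and
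$$\nu_2(y,g)=P_\eta(y)\varphi_d(g)\exp\{\sigma g^\top D(y)-\Lambda(g)\}.$$
Under $\nu_2$, $g$ is standard normal. Given $g$, the labels are independent with means $F(\eta_i+\rho_i)$, where $\rho_i=\sigma\ell_i^\top g$. Each $\rho_i$ is centered normal with variance $s_i^2=\sigma^2\|\ell_i\|^2$, and
$$s_i\le C\epsilon\sigma^2,\qquad\sum s_i^2\le C\sigma^2d .$$
The odd moments of $\rho_i$ vanish, so Taylor expansion gives
$$E_{\nu_2}\Lambda\ge\tfrac12\sum v_is_i^2-C\sum s_i^4$$
and
$$\begin{aligned}\sigma^2E_{\nu_2}\|D\|^2&=\sum s_i^2\,EF'(\eta_i+\rho_i)+\sigma^2E\Big\|\sum\ell_i\{F(\eta_i+\rho_i)-p_i\}\Big\|^2\\&\le\sum v_is_i^2+C\sum s_i^4+C\sigma^2\sum s_i^2 .\end{aligned}$$
The leading terms cancel, leaving
$$\mathrm{KL}(\nu_2\|\nu_1)=E_{\nu_2}\{\sigma^2\|D\|^2/2-\Lambda\}\le C\sigma^4d\le C\epsilon^2 .$$
By Pinsker's inequality, we may analyze Step 3 under $\nu_2$ at a total variation cost of $O_P(\epsilon)$.

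*Removing the tilt.* Given $g$, the labels $Y_i^0$ are now independent, with means $q_i$, say. Suppose first that $\hat\rho_i=\rho_i\in[0,1]$. Then
$$q_i=F(\eta_i+\rho_i)\{1-\rho_i(1-\tilde p_i)\}=p_i+O(\rho_i^2+|\rho_i\Delta_i|).$$
The case $\rho_i\in[-1,0]$ is symmetric, and the bound is trivial for $|\rho_i|>1$. Also, $q_i$ is 1-Lipschitz in $\hat\rho_i$, and $\|\hat\rho-\rho\|\le C\sigma\|\mu\|=O_P(\sqrt\epsilon)$. Therefore
$$E\|q-p\|^2\le C\Big(\|\hat\rho-\rho\|^2+\sum s_i^4+\max_is_i^2\,\|\gamma\|^2\Big)=O_P(\epsilon). \tag{A.2}$$
The divergence of $\bigotimes\mathrm{Ber}(q_i)$ from $\bigotimes\mathrm{Ber}(p_i)$ is at most $C\|q-p\|^2$. This proves the first claim.

The expected number of changed labels is at most $\sum s_i+\sqrt n\|\hat\rho-\rho\|=o_P(n^{2/3})$. Given $g$, the variance of $h^\top(Y^0-Y)$ is at most $\sum h_i^2|\hat\rho_i|=o_P(1)$. Its mean is
$$-\sigma g^\top\sum h_iv_i\ell_i+O(\|q-p\|+\|\rho\|_4^2).$$
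The first term is $O_P(\sigma)$. The remainder is $o_P(1)$ by (A.2) and $\sum s_i^4\to0$. ∎

**Proof of Theorem 1 and Theorem 5(1).** Define the *ideal process* by keeping the pilot, drawing $(Y^0_{J^c},W)$ exactly from $\mathbb Q$, and running Step 4. By Lemma A.4 it is within $o(1)$ of the actual process in total variation, jointly with the randomness used in Step 4.

By Lemma A.1(iii), the ideal process can also be described by drawing $(Y^\circ_{J^c},W^\circ)$ from $\mathbb Q$ and running $B+1$ independent sweeps. Thus $Y^0,\dots,Y^B$ are exchangeable, and each has law $P_\eta$, apart from the event of aborting. This gives faithfulness and, with Lemma A.4, Theorem 5(1).

For the sweep producing $Y^b$, put $\hat Y_i^b=1\{\zeta_i\le p_i\}$, using additional uniforms for $i\in J$. Then $\hat Y^1\sim P_\eta$ is independent of $Y$. In the ideal process, $t$ at the update of $i$ is normal with variance 1 and mean $\Delta_i/\lambda_i$. Lemmas A.1(i) and A.3 show that, with probability tending to one over the pilot,
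$$P(Y_i^b\ne\hat Y_i^b\mid J,Y_J)=E|\pi-p_i|\le C\epsilon\qquad(i\notin J). \tag{A.3}$$
Since $E|J|=\epsilon n$, freshness follows. ∎

**Proof of Theorem 5(2).** Work under $P_\eta$ in the ideal process, described by $B+1$ sweeps from $(Y^\circ,W^\circ)$. The vectors $Y^\circ,\hat Y^0,\dots,\hat Y^B$ are independent with law $P_\eta$. We claim that
$$h^\top(Y^b-p)=(h^\parallel)^\top(Y^\circ-p)+(h^\perp)^\top(\hat Y^b-p)+o_P(1). \tag{A.4}$$

Write $h^\parallel=Ua$, where $\|a\|=O(1)$, and let $W^b$ be the auxiliary vector after sweep $b$. Conservation gives $(h^\parallel)^\top(Y^b-Y^\circ)=\sigma a^\top(W^\circ-W^b)=O_P(\sigma)$. The coordinates in $J$ contribute $O_P(\sqrt\epsilon)$ to $(h^\perp)^\top(Y^b-\hat Y^b)$. For the other coordinates, condition on a pilot with $|\Delta_i|\le\lambda_i$ for all $i$.

Given $w$, the mean change of an unvisited label is
$$\phi_i(w)=(1-p_i)\tilde p_iR_-(t)-p_i(1-\tilde p_i)R_+(t)=\tilde v_iu_i^\top w/\sigma+\chi_i(t),$$
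where
$$\chi_i=\tilde v_i\,e+(\tilde p_i-p_i)\{\tilde p_iR_-+(1-\tilde p_i)R_+\}.$$
Let $\|\cdot\|_\mu$ be the $L^2$ norm under $N(\mu,I)$, and put $f_i=h_i^\perp\phi_i$. Each $f_i$ has mean zero by invariance. Lemma A.1 gives $\|f_i\|_\mu\le C\epsilon|h_i^\perp|$ and $\operatorname{Var}\chi_i\le C\lambda_i^2\{\Delta_i^2+\exp(-c/\epsilon^2)\}$. By Lemma A.2,
$$\Big\|\sum_{i\notin J}f_i\Big\|_\mu\le\frac1\sigma\Big\|\sum_{i\notin J}h_i^\perp\tilde v_iu_i\Big\|+\frac C\sigma\Big[\sum_i(h_i^\perp)^2\{\Delta_i^2+\exp(-c/\epsilon^2)\}\Big]^{1/2}. \tag{A.5}$$

Now $\sum_i(h_i^\perp\Delta_i)^2\le\|h^\perp\|_4^2\|\Delta\|_4^2=O_P(\epsilon\sigma^2)$, and $\epsilon^2\log n\to0$. So the second term is $o_P(1)$. The same estimate allows us to replace $\tilde v_i$ by $v_i$ in the first term. By orthogonality, the resulting sum equals $-\sum_i(1\{i\in J\}-\epsilon)h_i^\perp v_iu_i$, whose mean squared norm is $O(\epsilon^3\sigma^2)$. Hence (A.5) is $o_P(1)$.

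Reveal the order, the starting labels and the uniforms one update at a time. Let $N=|J^c|$, and let $\bar f_s$ be the average of the $f_i$ over the coordinates unvisited before step $s$. Let $W_{s-1}$ be the auxiliary vector at that time. The conditional mean of the next term $h_i^\perp(Y_i^b-\hat Y_i^b)$ is $\bar f_s(W_{s-1})$. By (A.3), the martingale part of the sum has variance $O(\epsilon)$.

Given the whole order, $W_{s-1}\sim N(\mu,I)$. The variance bound for sampling without replacement therefore gives
$$E\bar f_s(W_{s-1})^2\le\frac{\|\sum f_i\|_\mu^2}{N^2}+\frac{\sum\|f_i\|_\mu^2}{N(N-s+1)} .$$
Summing square roots, the total drift has $L^2$ norm at most $\|\sum f_i\|_\mu+2(\sum\|f_i\|_\mu^2)^{1/2}=o_P(1)$. This proves (A.4).

Both $\|h^\parallel\|_\infty$ and $\|h^\perp\|_\infty$ tend to zero. Pass to a subsequence along which $\sum v_i(h_i^\parallel)^2\to\tau_0^2$. By the central limit theorem, the variables in (A.4) converge jointly to $\xi+\tau Z_b$, where $\xi\sim N(0,\tau_0^2)$ is independent of the $Z_b$. The same holds in the actual process, where Lemma A.4 gives
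$$\log\frac{P_{\eta+h}(Y)}{P_\eta(Y)}=h^\top(Y^0-p)-\tfrac12(\tau_0^2+\tau^2)+o_P(1).$$
By Le Cam's third lemma, the alternative shifts $\xi$ by $\tau_0^2$ and $Z_0$ by $\tau$, and leaves the other $Z_b$ unchanged. The $T_b$ have the same ranks as the $h^\top Y^b$, which proves the result. ∎

**Proof of Theorem 3.** Fix an integer $N>\max(2,3/\kappa)$. For $k\to\infty$, put
$$m=\lceil k^{(1-a)N+1}\rceil,\qquad K=\lceil k^{aN-1}\rceil,\qquad d_0=1+k\log_2q,$$
with $q$ as in Assumption C. Let $X$ be block diagonal with $m\times d_0$ blocks $X_1,\dots,X_K$. The first column of each block consists of ones, and its other entries are independent random signs. Then
$$n=Km=k^{N+o(1)},\qquad d=Kd_0=n^{a+o(1)},\qquad m=n^{1-a+1/N+o(1)} .$$

Call $X$ *regular* if $(m/2)I\preceq X^\top X\preceq2mI$. By (M1), applied to each block, $X$ is regular with probability tending to one. A regular design has leverages at most $2d_0/m=2d/n$, and $\omega\to0$ in Lemma 2.

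For regular $X$, draw $g$ and $Y$ as in Lemma 2 and run the generator. Let $x_j\in\{-1,0,1\}^m$ be the part of $Y^*-Y$ in block $j$. Say that a *collision* occurs if $x_j\ne0$ and $X_j^\top x_j=0$ for some $j$.

We show that collisions have probability $o(1)$. Given an SIS matrix $A$, write its $i$th column in binary as $\xi_i\in\{0,1\}^{d_0-1}$. Use $(1,2\xi_i-\mathbf 1)$, for $i\le m$, as the rows of a uniformly chosen block $j$, and draw the other blocks independently. This gives the correct law for $X$. Simulate $g$ and $Y$ with exponentially small error, run the generator, and output $x_j$.

If this block has a collision, then $\sum_ix_{j,i}=0$ and $\sum_ix_{j,i}\xi_i=0$, so $Ax_j\equiv0\pmod q$. Up to the simulation error, the success probability is at least the collision probability divided by $K$. Assumption C proves the claim. We can therefore fix regular designs along which the conditional collision probability tends to zero.

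Without a collision, each changed block contributes at least 1 to the integer $\|X^\top(Y^*-Y)\|^2$. Hence
$$|Y^*-Y|\le m\|X^\top(Y^*-Y)\|^2\le2m^2\|U^\top(Y^*-Y)\|^2 .$$
Apply Lemma 2 with $t=n^{1/N}$, and note that
$$2m^2t\sqrt d=n^{2-3a/2+3/N+o(1)},\qquad2m^2t=n^{2-2a+3/N+o(1)} .$$
This proves both inequalities on average over $g$. Since $Ug\in\mathcal H$ with probability tending to one, they also hold for the infimum over $\mathcal H$. ∎

**Proof of Theorem 4.** The hypotheses say that $K\to\infty$ and $r/\log n\to\infty$. Choose $t_0\in(-M,M)$ with $\psi''(t_0)\ne0$. Modify $\psi$ outside $[-M,M]$ so that its first three derivatives are bounded. This does not change the model.

Let $k=2Kr$ and draw $g\sim N(0,I_k)$, with one coordinate for each row and each column. For a cell $i=(j,l)$, put $\eta_i=t_0+(g_j+g_l)/\sqrt r$. Then $\max_i|\eta_i-t_0|=o_P(1)$. Draw $Y\sim P_{\psi(\eta)}$ and run the generator. By faithfulness, the laws of $(g,Y)$ and $(g,Y^*)$ differ by $o(1)$. So every $O_P$ bound for a function of the first pair transfers to the second.

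Put $x=Y^*-Y$ and
$$V_y(g)=\|g\|^2/2-\log P_{\psi(\eta)}(y),\qquad Q=V_Y-V_{Y^*}=\sum_ix_i\psi(\eta_i).$$
The Hessians of $V_y$ and $Q$ have bounded operator norms. For a vector field $f$, define $\mathcal S_yf=f^\top\nabla V_y-\operatorname{div}f$. The posterior proportional to $e^{-V_y}$ has Gaussian tails. Under it, two integrations by parts give, for the $C$-Lipschitz fields used below,
$$E(\mathcal S_yf)^2=E\big[f^\top\nabla^2V_y\,f+\operatorname{tr}\{(\nabla f)^2\}\big]\le C(E\|f\|^2+k). \tag{A.6}$$
Also $E\|\nabla V_y\|^2=E\operatorname{tr}\nabla^2V_y\le Ck$.

Let $A(y)$ be a symmetric matrix of norm at most 1, depending only on $y$. By (A.6), $\mathcal S_y\{A(y)\nabla V_y\}$ is $O_P(\sqrt k)$ at $y=Y$, and hence at $y=Y^*$. With $A=A(Y^*)$ and $f=A(2\nabla V_{Y^*}-\nabla V_Y)$, direct expansion gives
$$\mathcal S_{Y^*}(A\nabla V_{Y^*})=\mathcal S_Yf+\nabla Q^\top A\nabla Q-\operatorname{tr}(A\nabla^2Q).$$

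The field $f$ is $C$-Lipschitz and $\|f(g)\|=O_P(\sqrt k)$. Thus $\|f(0)\|=O_P(\sqrt k)$, and $E(\|f\|^2\mid Y,Y^*)=O_P(k)$. Given $(Y,Y^*)$, the law of $g$ is its posterior given $Y$. So (A.6) gives $\mathcal S_Yf=O_P(\sqrt k)$, and therefore
$$\nabla Q^\top A\nabla Q-\operatorname{tr}(A\nabla^2Q)=O_P(\sqrt k). \tag{A.7}$$

Centering $Y$ and $Y^*$ at $E(Y\mid g)$, and using Chebyshev's inequality and transfer, gives
$$\sum_ix_i\psi''(\eta_i)=O_P(\sqrt n). \tag{A.8}$$
Thus $\operatorname{tr}\nabla^2Q=O_P(\sqrt n/r)=O_P(\sqrt k)$. Taking $A=I$ in (A.7) yields $\|\nabla Q\|^2=O_P(\sqrt k)$. It follows that $\operatorname{tr}\{A(Y^*)\nabla^2Q\}=O_P(\sqrt k)$ for any choice of $A(\cdot)$ as above.

Let $p_0=F(\psi(t_0))$. Let $H(y)$ have entries $y_i-p_0$ at $(j,l)$ and $(l,j)$ for each cell $i=(j,l)$, and zeros elsewhere. This matrix is block diagonal over the tables. By (M2), the centered parts of the blocks of $H(Y)$ have maximal norm $O_P(\sqrt r)$. The conditional mean of each block has Frobenius norm at most $C$ times the norm of the corresponding $2r$ coordinates of $g$, and the maximum of these norms is also $O_P(\sqrt r)$. By transfer, $\|H(Y^*)\|=O_P(\sqrt r)$.

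Taking $A=H/\|H\|$, we obtain
$$\frac2r\sum_i(Y_i^*-p_0)x_i\psi''(\eta_i)=\operatorname{tr}\{H(Y^*)\nabla^2Q\}=O_P(\sqrt{kr})=O_P(\sqrt n).$$
Since $(Y_i^*-p_0)x_i=x_i^2/2+(1/2-p_0)x_i$, (A.8) gives $\sum_ix_i^2\psi''(\eta_i)=O_P(r\sqrt n)$. The numbers $\psi''(\eta_i)$ converge uniformly in probability to $\psi''(t_0)\ne0$. Hence
$$|Y^*-Y|=O_P(r\sqrt n)=O_P(n/\sqrt K)=o_P(n).$$
Taking expectations and using $P(\eta\in\mathcal H)\to1$ completes the proof. ∎
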